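# MIMO Z-Interference Channels: Noisy Interference Is Decidable Under Covariance Constraints and Undecidable Under Power Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—A multiple-input multiple-output Gaussian Z-interference channel has noisy interference if Gaussian inputs, with interference treated as noise, achieve its sum-rate capacity. A closed-form necessary and sufficient condition for this property is obtained under covariance constraints. Under block, per-symbol or per-antenna power constraints, the property is shown to be undecidable when the numbers of antennas are unrestricted. For unrestricted numbers of antennas, it is also shown that no algorithm computes the sum-rate capacity under any of the four constraints, and that under block power constraints no fixed number of letters makes the Han–Kobayashi scheme sum-rate optimal.

## I. INTRODUCTION

The sum-rate capacity of the scalar Gaussian Z-interference channel (ZIC) is known for all gains and powers. Strong interference should be decoded [5], [6], and weak interference should be treated as noise [7], [8]. Shang, Chen, Kramer and Poor [1], [2] extended both regimes to classes of multiple-input multiple-output (MIMO) channels. Further sufficient conditions for treating interference as noise were found in [3] and [4]. These works leave open which MIMO ZICs have noisy interference, and what the sum-rate capacity of the others is.

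Recently, Wydaeghe [10] used the theorem MIP\*=RE [9] to show that Gaussian relay networks and interference channels with many users can have uncomputable capacities. That paper also surveys uncomputability results for discrete channels, including one-sided ones. Gaussian Han–Kobayashi coding was shown to be suboptimal for a two-sided scalar channel in [11]. Neither result covers the two-user Gaussian ZIC.

We study the channel
$$y_1=H_1x_1+Fx_2+z_1,\qquad y_2=H_2x_2+z_2, \tag{1}$$
where $z_i\sim\mathcal{CN}(0,I)$ and all terminals know the matrices. Let $S_{ij}=\mathbb E[x_{ij}x_{ij}^\dagger]$, where $x_{ij}$ is the input of user $i$ at time $j\le n$. As in [1], one of four constraints is imposed:
$$\textstyle\sum_j S_{ij}\preceq n\bar S_i\quad\text{(covariance)}, \tag{2}$$
$$\textstyle\sum_j \operatorname{tr}S_{ij}\le n\bar P_i\quad\text{(block power)}, \tag{3}$$
$$\operatorname{tr}S_{ij}\le \bar P_i\ \text{ for all } j\quad\text{(per-symbol power)}, \tag{4}$$
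$$\textstyle\sum_j (S_{ij})_{ll}\le n\bar P_{il}\ \text{ for all } l\quad\text{(per-antenna power)}. \tag{5}$$
Logarithms are natural. Let $C$ be the sum-rate capacity, and let
$$C_{\rm TIN}=\max_{S_1,S_2}\ \log\frac{|I+H_1S_1H_1^\dagger+FS_2F^\dagger|}{|I+FS_2F^\dagger|}+\log|I+H_2S_2H_2^\dagger|, \tag{6}$$
where the covariances satisfy the constraint. The channel has *noisy interference* if $C=C_{\rm TIN}$.

Under (3), let $C_k$ be the largest sum rate per channel use of the Han–Kobayashi scheme [6] applied to blocks of $k$ uses, with arbitrary input distributions and coded time sharing. Thus $C_{\rm TIN}\le C_k\le C$. A channel is *rational* if its matrices and constraint parameters have rational real and imaginary parts.

We characterize noisy interference under (2), and prove that no algorithm recognizes it under (3), (4) or (5). The main step is an exact converse for a family of channels with arbitrarily strong cross links.

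Section II states the results and Section III proves them. Section IV gives examples, and Section V concludes.

## II. MAIN RESULTS

*Theorem 1:* Under constraint (2), the MIMO ZIC has noisy interference if and only if
$$\bar S_2\left(H_2^\dagger H_2-F^\dagger F\right)\bar S_2\succeq0 \tag{7}$$
or
$$\bar S_1H_1^\dagger F\bar S_2H_2^\dagger=0. \tag{8}$$

The sufficiency of (7) is due to [1], [2]. Under (8), the two useful signals arrive at receiver 1 in orthogonal subspaces. The new assertion is that there are no other cases.

For power constraints we introduce a family of channels. Call real symmetric $d\times d$ matrices $B,\Sigma,R,N$ *admissible* if they are within $0.02$, in operator norm, of $\sqrt2I$, $2I$, $I$ and $(\log2)I$, respectively. Let $0<\kappa\le1/20$ and $\epsilon=\kappa^8$. Choose real, possibly rectangular, matrices with
$$U_1U_1^T=(I-\epsilon B)^{-1},\quad U_2U_2^T=\Sigma,\quad U_3U_3^T=R,\quad U_4^TU_4=N^{-1},$$
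and set
$$H_1=\begin{bmatrix}2&0\\0&U_1\\0&0\end{bmatrix},\quad F=\begin{bmatrix}0&0&0\\ \kappa U_2&\kappa\epsilon^{-1}U_3&0\\0&0&\epsilon^{-1}\end{bmatrix},\quad H_2=\begin{bmatrix}U_4U_2&0&0\end{bmatrix}. \tag{9}$$
Impose (3) with $\bar P_1=3/4$ and $\bar P_2=\operatorname{tr}(I-\Sigma^{-1}N)$. When each user transmits only on its first group of antennas, treating interference as noise achieves
$$C_0=\log4+\log(|\Sigma|/|N|).$$

Let $Q$ be a real $dm\times r$ matrix with orthonormal columns. For a $d\times d$ matrix $A$, write $A_Q=Q^T(A\otimes I_m)Q$ and $A_Q^2=(A_Q)^2$. Define
$$\Phi(Q)=\tfrac12\operatorname{tr}B_Q^2-\log\frac{|\Sigma_Q|}{|R_Q|}-r+\operatorname{tr}(R_Q^{-1}N_Q). \tag{10}$$

*Theorem 2:* There is an absolute rational constant $c\in(0,1/20]$ such that the following holds for channel (9) with admissible matrices, $0<\gamma\le1$ and $0<\kappa\le c\gamma^2$.

(a) If $\Phi(Q)\le-\gamma r$ for all $m$ and $Q$, then $C=C_{\rm TIN}=C_0$. If this inequality holds for all $Q$ with $m=2k$, then $C_k=C_{\rm TIN}=C_0$.

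(b) If $\Phi(Q)\ge\gamma m$ for some $m$ and $Q$, then $C\ge C_0+c\epsilon^4\gamma^2/d^2$.

The columns of $Q$ span a space-time subspace at receiver 1. User 2 can clear this subspace by making part of its interference decodable and cancelling the rest. In units of $\epsilon^2$, the first term of (10) is the resulting gain of user 1, and the remaining terms are the loss of user 2.

*Theorem 3:* Fix one of the constraints (3)–(5). There is an algorithm that maps each Turing machine to a rational MIMO ZIC and a rational $\eta>0$ such that

- $C=C_{\rm TIN}$ if the machine does not halt on empty input;
- $C\ge C_{\rm TIN}+\eta$ if it halts.

Hence it is undecidable whether a rational MIMO ZIC, with unrestricted numbers of antennas, has noisy interference.

Remark 1: Statements built from finitely many polynomial matrix equations, matrix inequalities and quantified auxiliary matrices are decidable by Tarski's theorem. Therefore no condition of this kind, generated by an algorithm from the numbers of antennas, is necessary and sufficient under (3)–(5).

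Remark 2: Theorem 1 does not settle the power-constrained problem. A channel may have noisy interference at the covariances that maximize (6), while other covariances with the same traces give a larger capacity.

*Theorem 4:*

(a) Under each of (2)–(5), no algorithm approximates $C$ to a requested accuracy for all rational MIMO ZICs.

(b) For every $k$, there is a rational MIMO ZIC under (3) with $C_{\rm TIN}=C_k<C$.

Remark 3: The numbers of antennas in Theorems 3 and 4 are not bounded. No undecidability claim is made for a fixed antenna configuration.

## III. PROOFS OF THE MAIN RESULTS

### A. Preliminaries

For real random vectors, $\mathsf I$, $\mathsf h$ and $\mathsf D$ denote *twice* the mutual information, differential entropy and relative entropy. Conditional relative entropies are averaged over the conditioning variable. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms.

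Talagrand's inequality [12] states that a random vector $y$ can be coupled with $g\sim\mathcal N(0,I)$ so that $\mathbb E|y-g|^2\le\mathsf D(y\|g)$. Polyanskiy and Wu [13] applied it to interference channels. We use it to show that an energy-efficient input must lie in directions where the interference can be estimated accurately.

*Lemma 1:* Let $x$, $z$ and the pair $(s,u)$ be independent. Suppose that $x$ has mean zero and covariance $K$, that $z\sim\mathcal N(0,I)$, and that $\mathbb E|s|^2<\infty$. Put $t=s+z$, $\hat s=\mathbb E[s|t,u]$, $M=\operatorname{Cov}(s-\hat s)$, and
$$\ell=\operatorname{tr}K-\mathsf I(x;x+t|u),\qquad \chi=\min_L\mathbb E|\hat s-Lt|^2,$$
where $L$ ranges over matrices. Then $\ell\ge0$, and for $0<\varrho\le1$,
$$\operatorname{tr}(KM)\le(1+1/\varrho)\,\ell+2\varrho\sqrt{\ell\chi}. \tag{11}$$

*Proof:* Given $u$, the density of $t$ is the standard Gaussian density times $e^{\varphi_u}$, where
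$$\varphi_u(y)=\log\mathbb E\big[e^{y^Ts-|s|^2/2}\,\big|\,u\big].$$
This function is convex and satisfies $\nabla\varphi_u(t)=\hat s$. It lies between $\mathbb E[y^Ts-|s|^2/2\,|\,u]$ and $|y|^2/2$. Hence $\psi(y)=\mathbb E\varphi_u(s+y)$ is convex with at most quadratic growth, and $\nabla\psi(z)=\mathbb E[\hat s|z]$.

Let $\beta(\varrho)=\mathbb E\psi(z+\varrho x)-\mathbb E\psi(z)$. Using the conditional density of $t$ as a test density for $x+t$ gives $\mathsf I(x;x+t|u)\le\operatorname{tr}K-2\beta(1)$. Since $\beta$ is convex and $\beta(0)=0$,
$$\ell\ge2\beta(1)\ge2\beta(\varrho)/\varrho. \tag{12}$$

The orthogonality principle gives $\mathbb E[\hat sz^T]=M\preceq I$. The Hermite expansion of $\nabla\psi$ therefore has the form
$$\nabla\psi(z)=\mathbb Es+Mz+\omega(z),$$
where $\omega$ contains only degrees at least two. Since $\mathbb E[Lt|z]$ is affine in $z$, we have $\mathbb E|\omega(z)|^2\le\chi$.

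Next, $\mathsf D(x+z\|z)=\operatorname{tr}K-\mathsf I(x;x+z)\le\ell$. Thus $\ell\ge0$, and $x+z$ has the law of $g+\zeta$ with $g\sim\mathcal N(0,I)$, $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2\le\ell$. Comparing covariances gives
$$\operatorname{tr}(KM)=2\mathbb E\zeta^TMg+\mathbb E\zeta^TM\zeta\le2\mathbb E\zeta^TMg+\ell. \tag{13}$$

Let $g_\varrho=\varrho g+\sqrt{1-\varrho^2}\,g'$, where $g'$ is an independent standard Gaussian vector. Then $z+\varrho x$ has the law of $g_\varrho+\varrho\zeta$. Averaging over $g'$ multiplies the Hermite component of degree $j$ by $\varrho^j$. Convexity and the Cauchy–Schwarz inequality now give
$$\beta(\varrho)/\varrho\ge\mathbb E\,\zeta^T\nabla\psi(g_\varrho)\ge\varrho\,\mathbb E\zeta^TMg-\varrho^2\sqrt{\ell\chi}.$$
Combining this with (12) and (13) proves (11). ∎

We also need two-player games. A game has two disjoint finite question sets, finite answer sets, a rational distribution on question pairs, and a winning rule. Let $\mathcal L$ be the set of pairs $(qa,q'a')$ for which $(q,q')$ has positive probability and the answers $(a,a')$ lose.

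Call the game *$m$-winnable* if there are real $m\times m$ matrices $\Psi$ and $E_{qa}\succeq0$, with $\|\Psi\|_2=1$ and $\sum_aE_{qa}=I$, such that the answer probabilities $\operatorname{tr}(\Psi^TE_{qa}\Psi E_{q'a'})$ win with probability greater than $1/2$. Such matrices describe a finite-dimensional entangled strategy. For given $m$, this property is decidable by Tarski's theorem.

*Lemma 2* ([9]; see [10, Sec. 4] for this real form): From a Turing machine one can compute a game with the following properties. If the machine does not halt, the game is not $m$-winnable for any $m$. If it halts, then for some $m$ there are real orthogonal projections $P_{qa}$ with $\sum_aP_{qa}=I_m$ for every question $q$, and $P_iP_j=0$ for all $(i,j)\in\mathcal L$.

Add an index $0$ to the question-answer pairs, and let $d$ be the total number of indices. For real $m\times m$ matrices $P_i\succeq0$, define
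$$V=\sum_{(i,j)\in\mathcal L}\operatorname{tr}(P_iP_j)+\sum_q\Big\|\sum_aP_{qa}-P_0\Big\|_2^2=\sum_{i,j}w_{ij}\operatorname{tr}(P_iP_j). \tag{14}$$
The symmetric rational weights $w_{ij}$ depend only on the game.

*Lemma 3:* If the game is not $m$-winnable, then $\sum_i\|P_i\|_2^2\le289\,dV$.

*Proof:* We first show that $\|P_0\|_2\le16\sqrt V$. If not, we may rescale so that $\|P_0\|_2=1$ and $\sqrt V<1/16$.

Put $S_q=\sum_aP_{qa}$, and choose $E_{qa}\succeq0$ with $\sum_aE_{qa}=I$ and $P_{qa}=S_q^{1/2}E_{qa}S_q^{1/2}$. For $X,Y\succeq0$, one has $\|X^{1/2}-Y^{1/2}\|_4\le\|X-Y\|_2^{1/2}$ [14, Theorem X.1.3]. Thus $\|S_q^{1/2}-P_0^{1/2}\|_4\le1/4$, and Hölder's inequality gives
$$\|S_q^{1/2}S_{q'}^{1/2}-P_0\|_2\le9/16.$$

For a question pair $(q,q')$ of positive probability, define a seminorm by
$$\nu(\Psi)^2=\sum_{(a,a')\text{ losing}}\operatorname{tr}(\Psi^TE_{qa}\Psi E_{q'a'})\le\|\Psi\|_2^2.$$
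We have $\nu(S_q^{1/2}S_{q'}^{1/2})^2\le V$, so $\nu(P_0)\le10/16$. The strategy with $\Psi=P_0$ then loses with probability at most $25/64$, a contradiction.

It follows that $\|P_{qa}\|_2\le\|S_q\|_2\le17\sqrt V$, which proves the lemma. ∎

### B. Proof of Theorem 1

Substituting $x_i=\bar S_i^{1/2}x_i'$ reduces the problem to $\bar S_i=I$. Conditions (7) and (8) become $F^\dagger F\preceq H_2^\dagger H_2$ and $H_1^\dagger FH_2^\dagger=0$.

*Sufficiency.* Under the first condition, $F=A^\dagger H_2$ for some $A$ with $AA^\dagger\preceq I$. This implies $C=C_{\rm TIN}$ by [1, Theorem 3]. Under the second, take $S_1=I$ and let $S_2$ project onto the range of $H_2^\dagger$. Then $H_1^\dagger FS_2=0$, and both users attain their single-user capacities.

*Necessity.* Suppose that $C=C_{\rm TIN}$, and let $(I,K)$ maximize (6). Let user 2 superpose Gaussian signals with covariances $K'$ and $I-K'$, and let both receivers decode the latter first. This achieves the sum rate $\min\{f_1(K'),f_2(K')\}$, where
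$$f_1(K')=\log\frac{|I+H_1H_1^\dagger+FF^\dagger|\,|I+H_2K'H_2^\dagger|}{|I+FK'F^\dagger|},$$
$$f_2(K')=\log\frac{|I+H_1H_1^\dagger+FK'F^\dagger|\,|I+H_2H_2^\dagger|}{|I+FK'F^\dagger|}.$$
Both $f_1(K)$ and $f_2(K)$ are at least $C$. Put $T=I+FKF^\dagger$ and
$$\Theta=T^{-1}-(T+H_1H_1^\dagger)^{-1}=T^{-1}H_1(I+H_1^\dagger T^{-1}H_1)^{-1}H_1^\dagger T^{-1}.$$

First suppose that $FKF^\dagger\ne FF^\dagger$. Then $f_1(K)>C$, so $f_2(K)=C$, which forces $KH_2^\dagger=H_2^\dagger$. Moreover, $f_2((1-\alpha)K)\le C$ for small $\alpha>0$. Its derivative at $\alpha=0$ is $\operatorname{tr}((T-I)\Theta)\ge0$, and must therefore vanish. This gives $H_1^\dagger T^{-1}(T-I)=0$, and hence $H_1^\dagger FK=0$. Thus $H_1^\dagger FH_2^\dagger=H_1^\dagger FKH_2^\dagger=0$.

Otherwise we may take $K=I$. For $D\succ0$, the derivatives of $f_1(I-\alpha D)$ and $f_2(I-\alpha D)$ at zero are
$$\operatorname{tr}\!\big(D[(I+H_2^\dagger H_2)^{-1}-(I+F^\dagger F)^{-1}]\big)\quad\text{and}\quad\operatorname{tr}(DF^\dagger\Theta F).$$
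If (7) fails, some $D\succ0$ makes the first derivative positive. The second must then vanish. Hence $0=H_1^\dagger T^{-1}F=H_1^\dagger F(I+F^\dagger F)^{-1}$, and (8) holds. ∎

### C. Proof of Theorem 2

All constants in $O(\cdot)$ in this subsection are absolute.

Since (9) is real, $n$ complex uses are equivalent to $m=2n$ real uses with unit noise and the same powers. Rates per complex use are then of the form $\mathsf I/m$. We stack the real uses and omit the factors $\otimes I_m$. The outputs are equivalent to
$$y_0=2x_0+z_0,\qquad y=x+\kappa(w+v)+z,\qquad u=u_0+z_u$$
at receiver 1, and
$$y_2=w+n_2,\qquad n_2\sim\mathcal N(0,N),$$
at receiver 2. User 1 chooses $(x_0,x)$ and user 2 chooses $(w,v,u_0)$. The least transmit energies that produce these signals are
$$\mathcal E_1=\mathbb E|x_0|^2+\mathbb E\,x^T(I-\epsilon B)x,\qquad \mathcal E_2=\mathbb E\,w^T\Sigma^{-1}w+\epsilon^2(p_v+p_u),$$
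where $p_v=\mathbb E\,v^TR^{-1}v$ and $p_u=\mathbb E|u_0|^2$.

**Part (a).** We prove that all independent inputs of finite energy satisfy
$$\mathsf I(x_1;y_1)+\mathsf I(x_2;y_2)\le mC_0+\sum_{i=1}^2(\mathcal E_i-m\bar P_i). \tag{15}$$
Fano's inequality then gives $C\le C_0$. We may assume zero means. Define
$$K=\operatorname{Cov}(x),\qquad \Delta=\mathsf D\big(y_2\|\mathcal N(0,\Sigma)\big),$$
$$\Gamma=\mathsf I(x;y|u)-\operatorname{tr}((I-\epsilon B)K),\qquad p=p_v+p_u+\Delta/\epsilon^2.$$
The tangent to $\log(1+4P)$ at $P=3/4$ has slope one. Therefore
$$\mathsf I(x_1;y_1)\le\mathsf I(x_0;y_0)+\mathsf I(x;y|u)\le m\log4+\mathcal E_1-m\bar P_1+\Gamma.$$
Expanding $\Delta$ gives
$$\mathsf I(x_2;y_2)=m\log(|\Sigma|/|N|)+\mathcal E_2-m\bar P_2-\epsilon^2p.$$
It suffices to derive a contradiction from
$$\Gamma>\epsilon^2p. \tag{16}$$

*Step 1: Little unresolved interference meets the signal of user 1.* Apply Lemma 1 with $s=\kappa(w+v)$. Since $\Gamma=\epsilon\operatorname{tr}(BK)-\ell$, inequality (16) gives
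$$\operatorname{tr}K>0,\qquad \ell\le2\epsilon\operatorname{tr}K,\qquad p\le2\epsilon^{-1}\operatorname{tr}K. \tag{17}$$
Also $\mathsf I(y_2;u)\le\mathsf I(u_0;u)\le p_u$, so
$$\mathsf D\big(y_2|u\,\|\,\mathcal N(0,\Sigma)\big)\le\Delta+p_u. \tag{18}$$

The joint law of the two receivers' noises does not affect (15). We may thus write
$$z=\kappa n_2+z'+z'',$$
with independent $z'\sim\mathcal N(0,\frac12I-\kappa^2N)$ and $z''\sim\mathcal N(0,\frac12I)$. Then $t=t'+z''$, where $t'=\kappa y_2+\kappa v+z'$.

Compare the law of $(y_2,t',z'')$ given $u$ with the Gaussian reference law in which $y_2\sim\mathcal N(0,\Sigma)$ and $v=0$. By (18), the chain rule and convexity, the divergence $\mathsf D$ is at most
$$\Delta+p_u+4\kappa^2\mathbb E|v|^2\le p.$$
By data processing and the chain rule, the same bound holds for the conditional law of $z''$ given $(t,u)$. Its reference law is Gaussian, with a mean $L't$ linear in $t$ and covariance at most $\frac12I$. Hence
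$$\mathbb E\big|\mathbb E[z''|t,u]-L't\big|^2\le p/2.$$
Symmetry between $z''$ and $z-z''$ gives $\hat s=t-2\mathbb E[z''|t,u]$, so $\chi\le2p$. Using (17) and $\varrho=\sqrt\epsilon$ in (11), we obtain
$$\operatorname{tr}(KM)\le10\kappa^4\operatorname{tr}K. \tag{19}$$

*Step 2: The gain of user 1.* Let $e_i$ be an orthonormal eigenbasis of $K$, with eigenvalues $k_i$. Call $i$ *good* if $e_i^TMe_i\le\kappa^3$. By (19), the other eigenvalues sum to at most $10\kappa\operatorname{tr}K$, and hence to at most $20\kappa\sum_{\rm good}k_i$.

Let $Q$ have the $r\ge1$ good eigenvectors as columns, and put $b_i=e_i^TBe_i$. Since $\mathsf I(x;y|u)\le\log|I+K|$,
$$\Gamma\le\sum_{\rm good}\big[\log(1+k_i)-k_i+\epsilon(b_i+40\kappa)k_i\big].$$
For $0\le a<1$, the maximum of $\log(1+P)-P+aP$ over $P\ge0$ is $-\log(1-a)-a$. Also $\sum_{\rm good}b_i^2\le\operatorname{tr}B_Q^2$. Consequently
$$p<\Gamma/\epsilon^2\le\tfrac12\operatorname{tr}B_Q^2+O(\kappa r). \tag{20}$$
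In particular, $p_v,p_u=O(r)$ and $\Delta=O(\epsilon^2r)$.

*Step 3: The loss of user 2.* Put $\xi=Q^Ty_2$. We bound $\mathsf h(\xi|t,u)$ from both sides.

The estimate $\mu=Q^T\hat s/\kappa$ is a function of $(t,u)$, and
$$\xi-\mu=Q^T(n_2-v)+Q^T(s-\hat s)/\kappa.$$
The last term has mean square at most $\kappa r$. Moreover, $n_2$ and $v$ are independent, and $QR_Q^{-1}Q^T\preceq R^{-1}$. The test density $\mathcal N(\mu,R_Q)$ and the Cauchy–Schwarz inequality give
$$\mathsf h(\xi|t,u)\le\log|2\pi R_Q|+\operatorname{tr}(R_Q^{-1}N_Q)+p_v+O(\sqrt\kappa\,r). \tag{21}$$

For the lower bound, let $J=\Sigma Q\Sigma_Q^{-1}$ and $y^\perp=y_2-J\xi$. Under $\mathcal N(0,\Sigma)$, the vectors $\xi$ and $y^\perp$ are independent. Thus (18) and the chain rule imply
$$\mathsf h(\xi|y^\perp,u)\ge\log|2\pi\Sigma_Q|+\mathbb E\,\xi^T\Sigma_Q^{-1}\xi-\Delta-p_u.$$
By Talagrand's inequality, $(\mathbb E\,\xi^T\Sigma_Q^{-1}\xi)^{1/2}$ differs from $\sqrt r$ by at most $\sqrt\Delta$. The expectation is therefore $r+O(\epsilon r)$.

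Furthermore, $t-\kappa y^\perp=\kappa(J\xi+v)+z'+z''$, where $z'+z''$ is independent of $(y_2,v,u)$. Hence
$$\mathsf I(\xi;t|y^\perp,u)\le2\kappa^2\,\mathbb E|J\xi+v|^2=O(\kappa^2r).$$
It follows that
$$\mathsf h(\xi|t,u)\ge\mathsf h(\xi|t,y^\perp,u)\ge\log|2\pi\Sigma_Q|+r-p_u-O(\kappa^2r). \tag{22}$$

Since $p\ge p_u+p_v$, inequalities (20)–(22) yield $\Phi(Q)\ge-O(\sqrt\kappa\,r)$. For small enough $c$, this contradicts $\Phi(Q)\le-\gamma r$. This proves (15). The conclusion is exact because every error term is proportional to $r$, however small $r/m$ may be.

Now assume the hypothesis only for $m=2k$, and consider the $k$-letter Han–Kobayashi random code. Condition on the time-sharing sequence and on the codebook of user 2. The two inputs are then independent. The input of user 1, averaged over its own codebook, has independent blocks of $2k$ real uses.

Thus $K$ is block diagonal in time, and each eigenvector in Step 2 can be chosen within one block. The function $\Phi$ is additive over these blocks, so (15) holds again. Fano's inequality, with the codebooks given, and data processing bound the sum rate by the average of the left side of (15), divided by $m$, plus $o(1)$. Hence $C_k\le C_0$.

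**Part (b).** Group the real uses into blocks of length $m$. With $J=\Sigma Q\Sigma_Q^{-1}$, put
$$S_c=J(\Sigma_Q-R_Q)J^T,\qquad \rho=\log\frac{|\Sigma|}{|\Sigma-S_c|}=\log\frac{|\Sigma_Q|}{|R_Q|}.$$
Admissibility gives $0\preceq S_c\preceq0.52\,\Sigma$, so $\Sigma-N-S_c\succ0$.

In a fraction $\alpha$ of the blocks, user 2 sends $w=w_c+w_p$. The two parts come from independent Gaussian codebooks with covariances $S_c$ and $\Sigma-N-S_c$. User 2 also sends
$$v=-RQR_Q^{-1}Q^Tw_p.$$
Since $Q^Tw_p$ has covariance $R_Q-N_Q$, this requires $p_v=r-\operatorname{tr}(R_Q^{-1}N_Q)$ per block. Receiver 2 decodes $w_c$ and then $w_p$, at total rate $\log(|\Sigma|/|N|)$ in these blocks.

The message of $w_c$ has overall rate $\alpha\rho/m$. It is also sent through $u_0$, using all blocks, with variance $e^{\alpha\rho/m}-1$ per use. Receiver 1 decodes it from $u$ and forms
$$Q^T(y-\kappa w_c)=Q^Tx+Q^Tz.$$
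In the same fraction $\alpha$ of the blocks, user 1 sends $x\sim\mathcal N(0,\epsilon QB_QQ^T)$, together with $x_0$ of variance $3/4$. This adds the rate $(\alpha/m)\log|I+\epsilon B_Q|$.

The extra average powers are
$$\pi_1=\frac\alpha m\operatorname{tr}(\epsilon B_Q-\epsilon^2B_Q^2),\qquad \pi_2=\epsilon^2\Big(\frac\alpha mp_v+e^{\alpha\rho/m}-1\Big).$$
Both are $O(\alpha d)$ when $\alpha d$ is small. In the remaining blocks, set $x=v=0$ and use
$$x_0\sim\mathcal N\Big(0,\big(\tfrac34-\tfrac{\pi_1}{1-\alpha}\big)I\Big),\qquad w\sim\mathcal N\Big(0,\big(1-\tfrac{\pi_2}{(1-\alpha)d}\big)\Sigma-N\Big).$$
This restores the power constraints at a rate loss of $\pi_1+\pi_2+O(\alpha^2d^2)$. Since $\log(1+a)\ge a-a^2/2$ for $a\ge0$,
$$C\ge C_0+\alpha\epsilon^2\Phi(Q)/m-O(\alpha^2d^2).$$
Taking $\alpha$ to be a small absolute multiple of $\epsilon^2\gamma/d^2$ proves (b). ∎

### D. Proof of Theorem 3

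As in [10], projections from Lemma 2 will serve as signal subspaces. Here all the constraints of the game must be expressed through the single function $\Phi$.

*Step 1: A quadratic function of one subspace.* With the weights in (14), define symmetric matrices by
$$A_{ij}=\sqrt{\max(-w_{ij},0)},\qquad G_{ij}=\sqrt{\max(w_{ij},0)}.$$
Let $\lambda=1/(867d)$. Choose integers $a\ge\|A\|^2+\|G\|^2$ and $b$ with $b^2/4\ge3\lambda+a^2/\lambda$. Put $D=b\operatorname{diag}(1,\dots,d)$ and $L=\lambda I-\frac12D^2$, and define
$$\phi(Q)=\operatorname{tr}\big(A_Q^2-G_Q^2+\tfrac12D_Q^2+L_Q\big).$$

Divide $\Pi=QQ^T$ into $m\times m$ blocks $\Pi_{ij}$. Put $P_i=\Pi_{ii}$ and $\sigma^2=\sum_{i\ne j}\|\Pi_{ij}\|_2^2$. Since $\Pi^2=\Pi$, we have $r=\sum_i\|P_i\|_2^2+\sigma^2$ and
$$\operatorname{tr}\big(\tfrac12D_Q^2+L_Q\big)=\lambda r-\tfrac14\sum_{i,j}(D_{ii}-D_{jj})^2\|\Pi_{ij}\|_2^2.$$

Next, $\operatorname{tr}(A_Q^2-G_Q^2)=\operatorname{tr}(A\Pi A\Pi-G\Pi G\Pi)$. Deleting the off-diagonal blocks of $\Pi$ changes this quantity by at most $2a\sigma\sqrt r$ and turns it into $-V$.

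If the game is not $m$-winnable, Lemma 3 gives $V\ge3\lambda(r-\sigma^2)$. Using $2a\sigma\sqrt r\le\lambda r+a^2\sigma^2/\lambda$, we obtain
$$\phi(Q)\le\lambda r-3\lambda(r-\sigma^2)+2a\sigma\sqrt r-\tfrac14b^2\sigma^2\le-\lambda r. \tag{23}$$

If the machine halts, let $\Pi$ be block diagonal, with $P_0=I_m$ and the projections of Lemma 2. Then $V=\sigma=0$, so
$$\phi(Q)=\lambda r,\qquad r\ge m. \tag{24}$$

*Step 2: The channel.* For small $\delta>0$, set
$$B=\sqrt2\,\big(I+\delta(A-G)\big),\qquad \Sigma=2\big(I+\delta(D+G)\big),\qquad R=I+\delta G,$$
$$N=(\log2)R+\delta(D-2A+2G)+\delta^2L.$$
In the expansion of (10), the terms of orders $1$ and $\delta$ cancel. The coefficient of $\delta^2$ is
$$\operatorname{tr}\big[(A_Q-G_Q)^2+\tfrac12(D_Q+G_Q)^2-\tfrac12G_Q^2-G_Q(D_Q-2A_Q+2G_Q)+L_Q\big]=\phi(Q).$$

Replace the four matrices by rational symmetric matrices within operator-norm distance $\delta^3$. Compression by $Q$ does not increase operator norms. Hence, for sufficiently small $\delta$,
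$$|\Phi(Q)-\delta^2\phi(Q)|\le c_1\delta^3r,$$
where $c_1$ is computable from the game and does not depend on $m$ or $Q$.

Choose a rational $\delta$ that makes the matrices admissible and satisfies $c_1\delta\le\lambda/2$. Put $\gamma=\lambda\delta^2/2$ and $\kappa=c\gamma^2$. The factors $U_i$ can be chosen rational: take an $LDL^T$ factorization and write each positive pivot as a sum of four rational squares.

With $\eta=c\epsilon^4\gamma^2/d^2$, Theorem 2 and (23)–(24) give the following.

1. If the machine does not halt, then $C=C_{\rm TIN}=C_0$.
2. If it halts, then $C\ge C_0+\eta$.
3. If the game is not $2k$-winnable, then $C_k=C_{\rm TIN}=C_0$.

*Step 3: The three constraints.* Under (3), test whether the game is $2$-winnable. If it is not, output the channel just constructed. If it is, the machine halts. In that case, output the scalar channel with $H_1=H_2=1$, $F=2$ and unit powers, together with a fixed rational lower bound on its gap $C-C_{\rm TIN}=\log(5/3)$. This proves the theorem under (3).

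Constraint (4) gives the same $C_{\rm TIN}$ and $C$ as (3). To see the second equality, take a zero-mean code of length $n$ satisfying (3). By concatenation, its error probability may be assumed to be $o(1/n)$. Use $n$ independent copies, shift the $j$th copy cyclically by $j$, and apply the unitary discrete Fourier transform across copies. Every transmitted symbol then has the average power, and the receivers can invert both operations.

For (5), add unused antennas so that each transmitter has $n_0=4^j$ antennas. Form the $n_0^2$ Kronecker products $W$ of $2j$ factors chosen from
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
The vectors $\operatorname{vec}(W)^T/\sqrt{n_0}$ are the rows of a rational orthogonal matrix $\Omega$. Every diagonal entry of $\Omega(I_{n_0}\otimes S)\Omega^T$ equals $\operatorname{tr}S/n_0$.

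Replace each channel matrix $H$ by $(I_{n_0}\otimes H)\Omega^T$, and impose per-antenna powers $\bar P_i/n_0$. A code for this channel is a code for $n_0$ times as many uses of the original channel under (3). Conversely, $n_0$ independent copies of a zero-mean code for the original channel, rotated by $\Omega$, satisfy the new constraints.

The new sum-rate capacity is therefore $n_0C$, and the new value of (6) lies between $n_0C_0$ and $n_0C_{n_0}$. The argument for (3) now applies, with a test of $2n_0$-winnability. ∎

### E. Proof of Theorem 4

(a) In the construction above, $C_0$ is the logarithm of a known rational number. Approximating the sum-rate capacity to within $\eta/3$ would thus decide halting. This proves the claim under (3)–(5).

Suppose that an approximation algorithm exists under (2). Given a channel under (3) and a rational $\alpha>0$, compute for each user a finite set of rational covariances with two properties:

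- every member has trace at most $(1+\alpha)\bar P_i$;
- every covariance with trace at most $\bar P_i$ is dominated by some member.

Let $C'$ be the largest covariance-constrained sum-rate capacity over pairs from these sets. Any sequence of codes satisfying (3) has a subsequence satisfying one fixed pair of these constraints, so $C\le C'$. Padding codes with silence gives $C'\le(1+\alpha)C$. We could therefore approximate $C$ under (3), a contradiction.

(b) Fix $k$. If the game of every halting machine were $2k$-winnable, Tarski's algorithm would decide halting. Hence some halting machine has a game that is not $2k$-winnable. Properties 2 and 3 in Section III-D give $C_{\rm TIN}=C_k=C_0<C$ for its channel. ∎

## IV. NUMERICAL EXAMPLES

*Example 1:* Under (2), let $\bar S_1=1$, $\bar S_2=I$, and
$$H_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad F=\begin{bmatrix}f&3\\2&0\end{bmatrix},\qquad H_2=\begin{bmatrix}1&0\end{bmatrix}.$$
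Condition (7) fails for every $f$, and the left side of (8) equals $f$. For $f=0$, the channel has noisy interference and $C=2\log2\approx1.3863$. For every $f\ne0$, Theorem 1 gives $C>C_{\rm TIN}$.

*Example 2:* In (9), let $d=1$, $\Sigma=2$, $R=1$ and $N=0.7$, so that $\bar P_2=0.65$. For every $Q$,
$$\Phi(Q)/r=\tfrac12B^2-\log2-0.3.$$
For $B=1.40$ this is about $-0.0131$. For all sufficiently small $\kappa$, the channel has noisy interference and $C=\log(80/7)\approx2.4361$.

The genie-aided bound behind [1, Theorem 4] cannot establish this. That bound is at least the capacity of the cross link, which is at least $\log(1+0.65/\epsilon^2)$.

For $B=1.42$, the ratio is about $0.0151$, and $C>\log(80/7)$ for all sufficiently small $\kappa$.

## V. CONCLUSION

Under covariance constraints, two matrix conditions describe all MIMO ZICs with noisy interference. Under the three power constraints, no algorithm recognizes noisy interference for all antenna configurations. Under none of the four constraints does the scalar sum-rate capacity formula have a computable extension to all MIMO ZICs. Whether undecidability already occurs for a fixed number of antennas remains open.
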